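# On the Duration of Bad Luck in the Circumcentered–Reflection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applied to $m$ hyperplanes, the circumcentered–reflection method normally returns the projection onto their intersection in one step. The exception, known as *bad luck*, occurs when a point about to be reflected already lies on the mirror. We ask how long bad luck can last if the hyperplanes are typical but the starting point is the worst possible one. For a generic family of $m\le n$ hyperplanes in $\mathbb R^n$, we prove that the method terminates from every starting point and that the worst-case number of steps is $2\log_2 m+O(1)$. Furthermore, for each $m\ge3$, a single pair of orthogonal hyperplanes can make bad luck last forever. This settles a finite convergence question of Behling, Bello-Cruz and Santos.

## 1 Introduction

We study the problem of projecting a point onto the solution set of a linear system. Let $\mathcal H=(H_1,\dots,H_m)$ be an ordered family of hyperplanes in $\mathbb R^n$ with linearly independent normal vectors $a_1,\dots,a_m$, and let $S:=\bigcap_jH_j$. Given $z\in\mathbb R^n$, we seek the solution $P_S(z)$ of
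$$\min_{y\in S}\|z-y\|.\tag{1}$$

The circumcentered–reflection method (CRM) was proposed by Behling, Bello-Cruz and Santos [1, 2] as an acceleration of the Douglas–Rachford method. Let $R_j$ be the reflection through $H_j$, and put $W_0:=\mathrm{Id}$ and $W_j:=R_j\cdots R_1$. CRM moves $z$ to the point $C(z)$ of $\operatorname{aff}\{W_0z,\dots,W_mz\}$ that is equidistant from $W_0z,\dots,W_mz$. Its iterates converge linearly to $P_S(z)$, even for general affine subspaces [2].

For hyperplanes much more is true. In their paper on the block-wise method, the same authors proved that $C(z)=P_S(z)$ whenever $W_jz\notin H_j$ for all $j$ [3, Lemma 3]. They called the failure of this condition *bad luck* and showed how to avoid it by replacing the starting point. They also noted that the unmodified method needs at most three steps when $m=2$. For $m\ge3$ they left finite convergence open, expecting a positive answer.

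Ouyang [11] extended the one-step criterion to isometries and proved three-step results for pairs of hyperplanes and halfspaces. Liao [10] obtained a three-step bound for two convex cones in the plane and showed that finite convergence can fail for two cones in $\mathbb R^3$. Perturbed circumcenter methods that terminate on convex feasibility problems appear in [4, 8]. To our knowledge, no bound valid for all starting points has been given for unmodified CRM on $m\ge3$ generic hyperplanes with independent normals.

Bad luck is rare among starting points, but every family $\mathcal H$ has unlucky ones. This suggests placing the genericity on the hyperplanes instead: *for a typical linear system, how long can an adversary who chooses the starting point keep CRM unlucky?* Let $T(\mathcal H)$ be the least $k$ such that $C^k=P_S$ on all of $\mathbb R^n$, with $T(\mathcal H)=\infty$ if there is none. We prove that, outside an algebraic hypersurface of families,
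$$2\lfloor\log_2m\rfloor+1\ \le\ T(\mathcal H)\ \le\ \min\{2m-1,\ 2\log_2m+2500\}.\tag{2}$$
For $m=2$, both sides equal three. We have not optimized the additive constant.

The logarithm has a simple explanation. The adversary starts with $m$ degrees of freedom. Arranging $q$ unlucky reflections spends $q$ of them, and the next iterate is confined to a space of dimension $q$. At best, half of the freedom survives. Every second step can be made unlucky at no cost, which gives the factor two. The difficulty in proving this is that the same hyperplanes are used at every step, so the conditions imposed at different steps might be dependent. For exceptional families they are, and CRM may then never terminate.

The paper is organized as follows. Section 2 describes a CRM step in coordinates and states our counting principle. Section 3 proves finite convergence and then the logarithmic upper bound. Section 4 constructs long unlucky orbits and completes the proof of (2). Section 5 presents exceptional families, which answer the question of [3] negatively. Section 6 contains final comments.

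## 2 Preliminary and auxiliary results

Translate $P_S(z)$ to the origin. Then $H_j=a_j^\perp$, and all reflected points and iterates lie in $\operatorname{span}\{a_1,\dots,a_m\}$. We may therefore assume that $n=m$ and $S=\{0\}$. The symbol $[i,j]$ denotes an interval of integers, and $e_k$ denotes a standard basis vector.

Let $G=(g_{ij})$, with $g_{ij}:=\langle a_i,a_j\rangle$, be the Gram matrix. Let $M$ be the lower triangular matrix with $M+M^\top=G$. We define vectors $x(z),r(z),c(z)\in\mathbb R^m$, linear in $z$, by
$$z=\sum_jx_j(z)a_j,\qquad r_j(z)=\langle a_j,z\rangle,\qquad W_jz=W_{j-1}z-c_j(z)a_j.$$
The reflection formula gives
$$\langle a_j,W_{j-1}z\rangle=-\langle a_j,W_jz\rangle=\tfrac12g_{jj}c_j(z),\tag{3}$$
and consequently
$$r(z)=Gx(z)=Mc(z).\tag{4}$$
This triangular description of a sweep is classical, both for Coxeter elements [9] and for relaxed Kaczmarz methods [5].

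**Definition 1 (idle and leading indices).** An index $j$ is *idle* at $z$ if $c_j(z)=0$ or, equivalently, $W_jz\in H_j$. The set of idle indices is denoted by $J(z)$. For $z\ne0$, the *leading index* $\ell(z)$ is the smallest index that is not idle.

Bad luck at $z$ thus means that $J(z)\neq\varnothing$. By (4), $\ell(z)$ is also the smallest $j$ with $r_j(z)\ne0$.

**Lemma 1 (one step of CRM).** *The point $C(z)$ is characterized by*
$$r_j(C(z))=0\quad(j\notin J(z)),\qquad x_j(C(z))=x_j(z)\quad(j\in J(z)).$$

*Proof.* The affine hull of the points $W_jz$ is $z+\operatorname{span}\{a_j:j\notin J(z)\}$, which is described by the second group of equations. If $j$ is idle, then $W_{j-1}z=W_jz$. Otherwise $H_j$ is the perpendicular bisector of these two points. Hence equidistance is the first group of equations. Together they define the projection of $z$ onto $\bigcap_{j\notin J(z)}H_j$. ∎

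In particular, $C(\lambda z)=\lambda C(z)$ for all $\lambda\in\mathbb R$, and $T(\mathcal H)$ depends only on $G$.

**Definition 2 (generic family).** The matrix $G$, and the family $\mathcal H$, are *generic* if the numbers $g_{ij}$, $i\ge j$, are algebraically independent over $\mathbb Q$.

If the normal vectors are drawn from a joint density, the family is almost surely generic. Below, $g_{ij}$ and $g_{ji}$ count as a single entry. We borrow this notion of genericity, and the following standard way of using it, from rigidity theory (see, e.g., [7]).

**Lemma 2 (counting principle).** *Let $G$ be generic. If $\nu$ distinct entries of $G$ lie in the field generated over $\mathbb Q$ by the other entries and $\mu$ auxiliary real numbers, then $\nu\le\mu$.*

*Proof.* That field has $\binom{m+1}2-\nu+\mu$ generators and contains $\binom{m+1}2$ algebraically independent numbers. ∎

## 3 Finite convergence of CRM for generic hyperplanes

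Throughout this section, $G$ is generic and $z_0,\dots,z_N$ are **nonzero** points with $z_{k+1}=C(z_k)$. Our task is to bound $N+1$.

Write $J_k:=J(z_k)$, $\ell_k:=\ell(z_k)$ and $J_{-1}:=[1,m]$. By Lemma 1,
$$r_j(z_k)=0\ \ (j\notin J_{k-1}),\qquad c_j(z_k)=0,\ \ x_j(z_k)=x_j(C(z_k))\ \ (j\in J_k).\tag{5}$$
In particular $\ell_k\in J_{k-1}$. For $k\ge1$ this gives $\ell_k\ne\ell_{k-1}$ and $z_k\ne z_{k-1}$.

An index $j<\ell_k$ outside $J_{k-1}$ is idle at no cost: the previous step placed $z_k$ on $H_j$, and the sweep has not yet moved it. We count the remaining idle indices.

**Definition 3 (coincidences).** The set of *coincidences* at time $k$ is
$$K_k:=\{j\in J_k:\ j\in J_{k-1}\text{ or }j>\ell_k\}.$$
We put $\kappa_k:=|K_k|$, $q_k:=|J_k\cap[\ell_k,m]|$ and $d_k:=|J_{k-1}|-\kappa_k$.

Since $[1,\ell_k-1]\subseteq J_k$, we have
$$\kappa_k=|J_{k-1}\cap[1,\ell_k-1]|+q_k,\qquad d_k=|J_{k-1}\cap[\ell_k,m]|-q_k.\tag{6}$$

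**Lemma 3 (counting over one and two steps).** *Let $0\le k\le N$.*

*(i) For $t\in[\ell_k,m]$, we have $|J_k\cap[\ell_k,t]|<|J_{k-1}\cap[\ell_k,t]|$. In particular, $d_k\ge1$.*

*(ii) If $k<N$ and $\ell_{k+1}<\ell_k$, then $|J_{k+1}|<d_k$.*

*Proof.* Write $\ell=\ell_k$, $r=r(z_k)$ and $c=c(z_k)$. Scale the orbit so that $c_\ell=1$.

(i) Rows $\ell,\dots,t$ of $r=Mc$ read
$$g_{\ell\ell}=2r_\ell,\qquad g_{j\ell}=r_j-\sum_{\ell<i<j}g_{ji}c_i-\tfrac12g_{jj}c_j\quad(\ell<j\le t).$$
They express $t-\ell+1$ entries through other entries and auxiliary numbers. The latter are the $r_j$ with $j\in J_{k-1}\cap[\ell,t]$ and the $c_j$ with $j\in[\ell+1,t]\setminus J_k$. Lemma 2 yields
$$t-\ell+1\le|J_{k-1}\cap[\ell,t]|+t-\ell-|J_k\cap[\ell,t]|.$$

(ii) Let $B:=[\ell,m]$. Part (i), with $t=m$, expresses $|B|$ entries of the submatrix $G_{BB}$ through its other entries and $|B|+d_k-1$ auxiliary numbers.

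The nonzero vector $y:=x(z_k)-x(z_{k+1})$ is supported on $I:=[1,m]\setminus J_k\subseteq B$, and $G_{II}y_I=r_I$. Its coordinates are therefore rational in the same quantities. Fix $h\in B$ with $y_h\ne0$.

Let $\ell':=\ell_{k+1}$, and adjoin the $m-|J_{k+1}|$ nonzero coordinates of $c':=c(z_{k+1})$ as auxiliary numbers. We solve each row of $Mc'=r-Gy$ for one further entry.

- Each row $j>\ell'$ is solved for $g_{j\ell'}$, whose coefficient is $c'_{\ell'}\ne0$. The other entries occurring in this row have both indices greater than $\ell'$.
- Row $\ell'$ is then solved for $g_{\ell'\ell'}$.
- Each row $j<\ell'$ reads $\sum_{i\in B}g_{ji}y_i=0$ and is solved for $g_{jh}$.

These $m$ entries are distinct and lie outside $G_{BB}$. By Lemma 2,
$$|B|+m\le|B|+d_k-1+m-|J_{k+1}|,$$
which proves the claim. ∎

Call a time $k\in[1,N]$ an *ascent* if $\ell_k>\ell_{k-1}$, and a *descent* otherwise. Define $\pi_k:=q_{k-1}$ at an ascent and $\pi_k:=|J_k|$ at a descent.

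**Lemma 4 (a decreasing quantity).** *The sequence $(\pi_k)$ is nonincreasing, and*
$$\frac{N-k}2\le\pi_k\le\max\{\kappa_{k-1},\kappa_k\}.$$
*At an ascent, $\pi_k\ge d_k$. Moreover, $N\le2m-2$.*

*Proof.* At an ascent, (6) gives
$$d_k+q_k\le q_{k-1}=\pi_k\le\kappa_{k-1}.\tag{7}$$
At a descent, $[1,\ell_k-1]\subseteq J_{k-1}$, so $K_k=J_k$ and
$$\pi_k=\kappa_k=|J_{k-1}|-d_k.\tag{8}$$
Using these relations and Lemma 3, we compare consecutive times.

| Time $k$ | Time $k+1$ | Comparison |
|---|---|---|
| ascent | ascent | $\pi_{k+1}=q_k\le\pi_k-d_k<\pi_k$ |
| ascent | descent | $\pi_{k+1}<d_k\le\pi_k$ |
| descent | descent | $\pi_{k+1}=\pi_k-d_{k+1}<\pi_k$ |
| descent | ascent | $\pi_{k+1}=q_k\le\pi_k$ |

Set $\Phi_k:=2\pi_k-1$ at ascents and $\Phi_k:=2\pi_k$ at descents. These are nonnegative integers, and the table shows that they decrease strictly. Thus $2\pi_k\ge\Phi_k\ge N-k$.

Finally, if $N\ge1$, then $|J_0|\le m-1$ together with (7) and (8) gives $\Phi_1\le2m-3$. Hence $N\le2m-2$. ∎

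The last assertion of the lemma is our first bound.

**Theorem 1 (finite convergence).** *If $\mathcal H$ is generic, then $T(\mathcal H)\le2m-1$.*

### 3.1 Counting coincidences over many steps

We now show that coincidences at different times draw on a common budget. Fix a *window* of times $[s,L]\subseteq[0,N]$, of length $D:=L-s+1$. For $\alpha\in\mathbb R^{[s,L]}$, write $z_\alpha:=\sum_k\alpha_kz_k$.

**Definition 4 (relations and balanced windows).** A *relation at* $j\in[0,m]$ is a pair $(\alpha,\beta)$ with $W_jz_\alpha=z_\beta$. The window is *balanced* if every relation, at every $j$, satisfies $\alpha_s=\beta_s$.

In the basis $a_1,\dots,a_m$, a relation at $j$ is a solution of
$$x_i(z_\alpha-z_\beta)=c_i(z_\alpha)\quad(i\le j),\qquad x_i(z_\alpha-z_\beta)=0\quad(i>j).\tag{9}$$
Call $i\in[1,m]$ a *pivot* if at least one of the following holds:

- the vector $(x_i(z_k),c_i(z_k))_{k\in[s,L]}\in\mathbb R^{2D}$ is not in the span of the corresponding vectors with smaller index $i$;
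- the vector $(x_i(z_k))_{k\in[s,L]}\in\mathbb R^D$ is not in the span of the corresponding vectors with larger index $i$.

The other indices are *regular*. There are at most $3D$ pivots. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the numbers $x_i(z_k),c_i(z_k)$ with $i$ a pivot and $k\in[s,L]$. It has at most $6D^2$ generators.

**Lemma 5 (pivots determine relations).**

*(i) For every $j$, the equations in (9) indexed by pivots imply all the others. Hence the space of relations at $j$ has a basis with entries in $\mathbb K$. So does its subspace of relations supported on any $[k,L]$.*

*(ii) If $j$ is regular, every relation at $j$ satisfies*
$$x_j(z_\alpha-z_\beta)=c_j(z_\alpha)=r_j(z_\beta)=0.\tag{10}$$

*Proof.* Each equation with $i\le j$ is a combination of equations at pivots in $[1,i]$. Each equation with $i>j$ is a combination of equations at pivots in $[i,m]$. This proves (i).

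If $j$ is regular, then $(x_j(z_k))_k$ is a combination of the vectors $(x_i(z_k))_k$ with $i>j$. Thus (9) gives $x_j(z_\alpha-z_\beta)=0$, and then $c_j(z_\alpha)=0$. By (3), $r_j(z_\beta)=\langle a_j,W_jz_\alpha\rangle=0$. ∎

For regular $j$ and $k\in[s,L]$, define
$$V_k(j):=\operatorname{span}_{\mathbb K}\{x_j(z_h),c_j(z_h),r_j(z_h):h\in[k,L]\}\subseteq\mathbb R,$$
$$\tau_k(j):=\dim_{\mathbb K}V_k(j),\qquad\rho_k(j):=\dim\operatorname{span}_{\mathbb R}\{z_h,W_jz_h:h\in[k,L]\},$$
and $\delta_k(j):=\tau_k(j)-\rho_k(j)$. Here $\tau_k(j)$ counts the parameters of the orbit at index $j$, while $\rho_k(j)$ counts the equations that the orbit imposes on row $j$ of $G$.

**Lemma 6 (global count).** *We have $\sum_{j\text{ regular}}\delta_s(j)\ge-6D^2$.*

*Proof.* For regular $j$ and $h\in[s,L]$, equations (3) and (4) give
$$\sum_ig_{ji}x_i(z_h)=r_j(z_h),\qquad\sum_ig_{ji}x_i(z_h)-\sum_{i\le j}g_{ji}c_i(z_h)=-\tfrac12g_{jj}c_j(z_h).$$
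Regard these as linear equations for the entries $g_{ji}$ with $i$ a pivot. Their coefficient vectors are the pivot coordinates of $z_h$ and $W_jz_h$. By Lemma 5(i), a combination of these points whose pivot coordinates vanish is zero. The system therefore has rank $\rho_s(j)$, and we solve it for that many entries.

The entries selected for $j$ do not occur in the equations of any other regular row. As auxiliary numbers it suffices to take the generators of $\mathbb K$ and a $\mathbb K$-basis of each $V_s(j)$. Lemma 2 gives $\sum_j\rho_s(j)\le6D^2+\sum_j\tau_s(j)$. ∎

The next lemma is the key step. It excludes dependencies such as an orbit returning to a multiple of an earlier iterate, which would let it reuse old coincidences.

**Lemma 7 (many coincidences force balance).** *If $\kappa_k>9D^2$ for some $k\in[s+1,L]$, then $[s,L]$ is balanced.*

*Proof.* Suppose that some $j_0\in[0,m]$ has a relation $(\alpha^0,\beta^0)$ with $\alpha^0_s\ne\beta^0_s$. By Lemma 5(i), we may take its entries in $\mathbb K$. Choose $\theta\in\{1,-1\}$ such that $\alpha^0_s-\beta^0_s-\theta\alpha^0_s\ne0$.

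Fix a regular $j$ and let $\mathcal E:=\mathbb K^{[s,L]}$. All dimensions in this proof are over $\mathbb K$. Let $\mathcal R\subseteq\mathcal E^2$ consist of the relations at $j$, and let $\mathcal Q\subseteq\mathcal E^2$ consist of the solutions of (10). Lemma 5 gives $\mathcal R\subseteq\mathcal Q$ and $\dim\mathcal R=2D-\rho_s(j)$. Define also
$$\mathcal N:=\{(\xi,\eta,\zeta)\in\mathcal E^3:\ x_j(z_\xi)+c_j(z_\eta)+r_j(z_\zeta)=0\},$$
which has dimension $3D-\tau_s(j)$.

Consider the map $\Sigma:\mathcal N\to\mathcal E$ given by $\Sigma(\xi,\eta,\zeta):=\xi+\theta\eta+\zeta$. The assignment $(\alpha,\beta)\mapsto(\alpha-\beta,-\theta\alpha,\beta)$ embeds $\mathcal Q$ into $\ker\Sigma$.

We claim that $\Sigma$ is onto. Let $h\in[s+1,L]$. By (5), $\mathcal N$ contains $(0,0,e_h)$ if $j\notin J_{h-1}$, and it contains $(e_h-e_{h-1},\theta e_{h-1},0)$ if $j\in J_{h-1}$. Both are mapped to $e_h$. By (9), $\mathcal N$ contains $(\alpha^0-\beta^0,0,0)$ if $j>j_0$, and it contains $(\alpha^0-\beta^0,-\alpha^0,0)$ if $j\le j_0$. In either case the image has a nonzero coordinate at $s$. This proves the claim.

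It follows that $3D-\tau_s(j)\ge D+\dim\mathcal Q$, that is,
$$\delta_s(j)\le\dim\mathcal R-\dim\mathcal Q\le0.$$
Now suppose that $j\in K_k$. There are two cases.

**Case 1:** $j\in J_{k-1}$. Then $(e_k-e_{k-1},0)\in\mathcal Q$ by (5). This pair is not a relation, because $z_k\ne z_{k-1}$.

**Case 2:** $j\notin J_{k-1}$ and $j>\ell_k$. Then $(e_k,e_k)\in\mathcal Q$ by (5). This pair is not a relation, because $z_k-W_jz_k=\sum_{i\le j}c_i(z_k)a_i\ne0$.

Thus $\delta_s(j)\le-1$ for every regular $j\in K_k$. Lemma 6 now yields $\kappa_k-3D\le6D^2$, contradicting $\kappa_k>9D^2$. ∎

**Lemma 8 (budget for coincidences).** *If $[k,L]$ is balanced for every $k\in[s,L-1]$, then*
$$\sum_{k=s}^{L-1}\kappa_k\le|J_{s-1}|+9D^2.$$

*Proof.* We keep the pivots and the field of the window $[s,L]$. Let $\chi_k$ be the indicator function of $J_k$. For regular $j$, put $f_k(j):=\chi_{k-1}(j)-\delta_k(j)$.

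First, $f_L(j)\ge0$. If $\rho_L(j)=2$, this follows from $\tau_L(j)\le2+\chi_{L-1}(j)$. If $\rho_L(j)=1$, then $W_jz_L=\pm z_L$, so (10) gives $c_j(z_L)=r_j(z_L)=0$ and $\tau_L(j)\le1$.

Next fix $k\in[s,L-1]$. Call $j\in[0,m]$ *marked* if $[k,L]$ has a relation at $j$ with $\alpha_k=\beta_k=1$. Such a relation can be chosen over $\mathbb K$. The index $0$ is marked, so there is a largest marked index $t$. Since $[k,L]$ is balanced, for regular $j$ we have
$$\rho_k(j)-\rho_{k+1}(j)=\begin{cases}1,&j\text{ marked},\\2,&\text{otherwise}.\end{cases}$$
The space $V_k(j)$ is obtained from $V_{k+1}(j)$ by adjoining $x_j(z_k)$, $c_j(z_k)$ and $r_j(z_k)$.

**Case 1:** $j>t$. By (5), these three numbers add at most $2(1-\chi_k(j))+\chi_{k-1}(j)$ dimensions. As $j$ is unmarked, $\delta_k(j)-\delta_{k+1}(j)\le\chi_{k-1}(j)-2\chi_k(j)$. Hence
$$f_k(j)-f_{k+1}(j)\ge\chi_k(j).$$

**Case 2:** $j\le t$. Equation (9) for the relation at $t$ shows that $c_j(z_k)\in V_{k+1}(j)$. The number $x_j(z_k)$ adds at most $1-\chi_k(j)$ dimensions. The number $r_j(z_k)$ adds at most one, and by (10) it adds none if $j$ is marked. Whether or not $j$ is marked, $\delta_k(j)-\delta_{k+1}(j)\le-\chi_k(j)$. Hence
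$$f_k(j)-f_{k+1}(j)\ge\chi_{k-1}(j).$$

Summing over the regular indices, we obtain
$$\sum_j\big(f_k(j)-f_{k+1}(j)\big)\ge\varphi(t)-3D,\qquad\varphi(t):=|J_{k-1}\cap[1,t]|+|J_k\cap[t+1,m]|.$$
By (6), $\varphi(\ell_k-1)=\kappa_k$. This is the minimum of $\varphi$: for $t<\ell_k$ use $[1,\ell_k-1]\subseteq J_k$, and for $t\ge\ell_k$ use Lemma 3(i). Summing over $k$ and applying Lemma 6 gives
$$\sum_{k=s}^{L-1}\kappa_k-3D^2\le\sum_{j\text{ regular}}f_s(j)\le|J_{s-1}|+6D^2.\qquad∎$$

### 3.2 The logarithmic upper bound

Read backwards in time, Lemma 8 makes the accumulated number of coincidences roughly double every two steps. This growth in turn supplies the hypothesis of Lemma 7. Lemma 4 starts the induction.

**Theorem 2 (logarithmic termination).** *If $\mathcal H$ is generic, then $T(\mathcal H)\le2\log_2m+2500$.*

*Proof.* Put $L:=N-2501$. If $L\le1$, then $N+1\le\min\{2503,2m-1\}\le2\log_2m+2500$. Assume $L\ge2$, and define
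$$p_i:=\pi_{L+1-2i}\quad(0\le i\le\lfloor L/2\rfloor),\qquad\sigma_i:=p_1+\dots+p_i.$$
By Lemma 4, every $p_i$ is at least $1250$. We prove, for $1\le i\le\lfloor L/2\rfloor$, that
$$p_i\ge173\cdot2^i,\qquad\sigma_i\ge2^i\Big(625-36\sum_{h=2}^ih^22^{-h}\Big).\tag{11}$$

The case $i=1$ is clear. Let $i\ge2$ and assume (11) for smaller positive indices. Together with $p_0\ge1250$, this gives $p_{i'}>36(i'+2)^2$ for $0\le i'<i$.

Set $k:=L+1-2i$. Given $h\in[k,L-1]$, let $i':=\lfloor(L-1-h)/2\rfloor<i$. By Lemma 4,
$$\max\{\kappa_{h+1},\kappa_{h+2}\}\ge\pi_{h+2}\ge p_{i'}>36(i'+2)^2\ge9(L-h+2)^2.$$
Lemma 7 shows that $[h,L+1]$ is balanced, and hence so is $[h,L]$.

If $k$ is an ascent, apply Lemma 8 to $[k,L]$ and use $\pi_k\ge d_k=|J_{k-1}|-\kappa_k$. If $k$ is a descent, apply it to $[k+1,L]$ and use $\pi_k=|J_k|$. Both windows have length at most $2i$, so in either case
$$p_i\ge\sum_{h=k+1}^{L-1}\kappa_h-36i^2\ge\sigma_{i-1}-36i^2.$$
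For the last inequality, group the terms in consecutive pairs and use $\kappa_{h-1}+\kappa_h\ge\pi_h$.

Thus $\sigma_i\ge2\sigma_{i-1}-36i^2$, which proves the second part of (11). Since $\sum_{h\ge2}h^22^{-h}=11/2$ and $i^22^{-i}\le9/8$, we also get
$$p_i\ge427\cdot2^{i-1}-\tfrac{81}2\,2^i=173\cdot2^i.$$
This completes the induction.

Taking $i=\lfloor L/2\rfloor$ gives $m\ge p_i\ge2^{7+(L-1)/2}$. Therefore $N+1=L+2502\le2\log_2m+2489$. ∎

## 4 Long runs of bad luck

We construct an orbit backwards from its last nonzero point. Suppose $m\ge2^t$, and define $u_0$ by $r(u_0)=e_1$. For $s=0,\dots,t-1$, let
$$E_s:=[1,2^s],\qquad F_s:=[2^s+1,2^{s+1}].$$
Determine $u_{2s+1}$ and $u_{2s+2}$ by the linear systems
$$r_j(u_{2s+1})=0\ \ (j\notin F_s),\qquad x_j(u_{2s+1})=x_j(u_{2s})\ \ (j\in E_s),\tag{12}$$
$$r_j(u_{2s+2})=0\ \ (j>2^{s+1}),\qquad c_j(u_{2s+2})=0,\ \ x_j(u_{2s+2})=x_j(u_{2s+1})\ \ (j\in F_s).\tag{13}$$
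Each has $m$ equations in $m$ unknowns. Their solutions automatically satisfy $E_s\subseteq J(u_{2s+1})$ and $F_s\subseteq J(u_{2s+2})$. We must also exclude additional idle indices, which would change the CRM step.

**Definition 5 (admissible matrix).** A positive definite matrix $G$ is *$t$-admissible* if these $2t$ systems are nonsingular and, for all $s<t$, we have $J(u_{2s+1})=E_s$ and $J(u_{2s+2})=F_s$.

**Lemma 9 (extension and doubling).** *Suppose that there is a $t$-admissible matrix $G_0$ of order $p=2^t$. Then there is a $t$-admissible matrix of every order $m>p$, and a $(t+1)$-admissible matrix of order $2p$.*

*Proof.* Write $E:=[1,p]$ and $F:=[p+1,m]$. For $Y$ positive definite and $\varepsilon$ small, consider
$$G=\begin{pmatrix}G_0&\varepsilon X\\\varepsilon X^\top&Y\end{pmatrix},\qquad M=\begin{pmatrix}M_0&0\\\varepsilon X^\top&M_Y\end{pmatrix}.$$
Every system defining $u_0,\dots,u_{2t}$ contains the equations $r_F=0$. At $\varepsilon=0$, it splits into $Yx_F=0$ and the corresponding system for $G_0$. These systems are therefore nonsingular for small $\varepsilon$. As $\varepsilon\to0$, the vectors $c_E(u_k)$ and $r:=r_E(u_{2t})$ tend to their nonzero counterparts $c^k$ and $r^0$ for $G_0$.

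In particular, no additional idle index appears in $E$. On $F$, equation (4) gives
$$c_F(u_k)=-\varepsilon M_Y^{-1}X^\top c_E(u_k).$$
For almost every $(X,Y)$, the vectors $M_Y^{-1}X^\top c^k$ have no zero coordinate. Then $G$ is $t$-admissible for all small $\varepsilon\ne0$.

Now let $m=2p$ and take $X$ invertible. System (12) with $s=t$ says that $x(u_{2t+1})=x(u_{2t})+(0,y)$, where $r+\varepsilon Xy=0$. It has a unique solution, for which
$$c_F(u_{2t+1})=M_Y^{-1}Yy=-\varepsilon^{-1}M_Y^{-1}YX^{-1}r.$$

In system (13) we have $x(u_{2t+2})=x(u_{2t+1})+(y',0)$. At this point $c_E=M_0^{-1}G_0y'$ and $r_F=Yy+\varepsilon X^\top y'$. The condition $c_F=0$ means $r_F=\varepsilon X^\top c_E$. Since $G_0=M_0+M_0^\top$, it becomes
$$\varepsilon X^\top M_0^{-1}M_0^\top y'=Yy.$$
Again the solution is unique, and
$$c_E(u_{2t+2})=-\varepsilon^{-2}\Lambda X^{-\top}YX^{-1}r,\qquad\Lambda:=M_0^{-1}G_0M_0^{-\top}M_0.$$

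It remains to check that no coordinate of $M_Y^{-1}YX^{-1}r^0$ or of $\Lambda X^{-\top}YX^{-1}r^0$ vanishes identically as a rational function of $(X,Y)$. For the first vector, $X^{-1}r^0$ can be any nonzero vector. For the second, take $X=\mathrm{Id}$ and note that $Yr^0$ ranges over an open set, while $\Lambda$ is invertible. Hence, for almost every $(X,Y)$ and all sufficiently small $\varepsilon\ne0$, the matrix $G$ is $(t+1)$-admissible. ∎

We can now state our main result.

**Theorem 3 (duration of bad luck).** *For each $m\ge1$ there is a nonzero polynomial $\Psi_m$ on the symmetric $m\times m$ matrices with the following property. If $\mathcal H$ consists of $m$ hyperplanes in $\mathbb R^n$ with linearly independent normals and $\Psi_m(G)\ne0$, then*
$$2\lfloor\log_2m\rfloor+1\le T(\mathcal H)\le\min\{2m-1,\ 2\log_2m+2500\}.$$

*Proof.* Assume first that $G$ is generic. Theorems 1 and 2 give the upper bound.

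Let $t:=\lfloor\log_2m\rfloor$. Every positive $1\times1$ matrix is $0$-admissible, so Lemma 9 provides a $t$-admissible matrix of order $m$. By Cramer's rule, admissibility amounts to the nonvanishing of finitely many polynomials in the entries of $G$, with rational coefficients. None of them is identically zero, so every generic $G$ is $t$-admissible.

Lemma 1, together with (12) and (13), now gives $C(u_k)=u_{k-1}$ for $1\le k\le2t$. Thus $C^{2t}(u_{2t})=u_0\ne0$, and $T(\mathcal H)\ge2t+1$.

Finally, by Lemma 1, the condition $T(\mathcal H)\le k$ is expressed by a first-order formula over the reals in the entries of $G$. By the Tarski–Seidenberg theorem [6], such a formula defines a semialgebraic set. The positive definite matrices for which our bounds fail therefore form a semialgebraic set. It contains no generic matrix, so its interior is empty. It is consequently contained in the zero set of a nonzero polynomial. ∎

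## 5 Illustrations with exceptional families

The following exact computations show that the exceptional set in Theorem 3 cannot be removed.

**Example 1 (bad luck forever).** In $\mathbb R^3$, take the planes through the origin with normals
$$a_1=(1,0,0),\qquad a_2=(0,1,0),\qquad a_3=(1,1,1).$$
Let $v_1:=(1,0,-1)$ and $v_2:=(0,1,-1)$. The point $R_1v_1=(-1,0,-1)$ lies on $H_2$ but not on $H_3$, so $J(v_1)=\{2\}$. Similarly, $J(v_2)=\{1\}$. By Lemma 1,
$$C(v_1)=P_{H_1\cap H_3}(v_1)=\tfrac12v_2,\qquad C(v_2)=P_{H_2\cap H_3}(v_2)=\tfrac12v_1.$$
The iterates never reach $S=\{0\}$. Hence the finite convergence question in [3, Section 4] has a negative answer.

**Example 2 (one orthogonal pair suffices).** Let $m\ge3$ and $g_{12}=0$, with the remaining entries of $G$ algebraically independent. Put $\Gamma:=G^{-1}$, and define $v_1,v_2$ by $r(v_i)=e_i$.

For $i\le2<j$, the entry $(M^{-1})_{ji}$ is a nonzero rational function of the remaining entries. To see this, set all off-diagonal entries other than $g_{ji}$ to zero. The same is true of $\Gamma_{12}$, by Example 1 padded with an identity block. Since $(M^{-1})_{21}=0$, we obtain $J(v_1)=\{2\}$ and $J(v_2)=\{1\}$. Therefore
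$$C(v_1)=\frac{\Gamma_{12}}{\Gamma_{22}}v_2\ne0,\qquad C(v_2)=\frac{\Gamma_{12}}{\Gamma_{11}}v_1\ne0,$$
and $T(\mathcal H)=\infty$. For every $m\ge3$, the exceptional set thus has codimension exactly one.

**Example 3 (a finite run of linear length).** In $\mathbb R^{m+1}$, let $H_j$ be the hyperplane on which coordinates $j$ and $j+1$ agree, so that $R_j$ exchanges them. Start at $e_{m+1}$. We claim that, for $0\le k\le m$,
$$C^k(e_{m+1})=\Big(\underbrace{0,\dots,0}_{m-k},\tfrac1{k+1},\dots,\tfrac1{k+1}\Big).$$
Indeed, for $k<m$ the indices that are not idle at this point are $m-k,\dots,m$, so the next step averages the last $k+2$ coordinates. The orbit reaches $S$ after exactly $m$ steps.

## 6 Concluding remarks

We have described how long bad luck can delay CRM on hyperplanes. From a typical starting point, one step suffices [3]. For a typical family and the worst starting point, the number of steps is $2\log_2m+O(1)$, independently of the ambient dimension and of the conditioning of the system. For exceptional families it can be infinite. All these statements concern exact arithmetic.

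Two questions remain. The dimension count sketched in the introduction suggests that $T(\mathcal H)=2\lfloor\log_2m\rfloor+1$ for every generic family. Our bounds prove this for $m\le2$, but in general the losses at the pivots leave an additive constant. We have also not treated consistent systems with more equations than unknowns, where the Gram matrix is singular and Lemma 2 does not apply in its present form.

## References

1. Behling, R., Bello-Cruz, J.Y., Santos, L.R.: Circumcentering the Douglas–Rachford method. Numer. Algorithms **78**(3), 759–776 (2018)
2. Behling, R., Bello-Cruz, J.Y., Santos, L.R.: On the linear convergence of the circumcentered-reflection method. Oper. Res. Lett. **46**(2), 159–162 (2018)
3. Behling, R., Bello-Cruz, J.Y., Santos, L.R.: The block-wise circumcentered–reflection method. Comput. Optim. Appl. **76**(3), 675–699 (2020). arXiv:1902.10866
4. Behling, R., Bello-Cruz, Y., Iusem, A.N., Liu, D., Santos, L.R.: A finitely convergent circumcenter method for the convex feasibility problem. arXiv:2308.09849 (2023)
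5. Björck, Å., Elfving, T.: Accelerated projection methods for computing pseudoinverse solutions of systems of linear equations. BIT **19**, 145–163 (1979)
6. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
7. Connelly, R.: Generic global rigidity. Discrete Comput. Geom. **33**, 549–563 (2005)
8. Guigues, V., Behling, R., Henarejos, A.: Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination. arXiv:2610.13713 (2026)
9. Howlett, R.B.: Coxeter groups and $M$-matrices. Bull. London Math. Soc. **14**, 137–141 (1982)
10. Liao, H.: Finite convergence of circumcentered-reflection method on closed polyhedral cones in Euclidean spaces. arXiv:2412.00512 (2024)
11. Ouyang, H.: Finite convergence of locally proper circumcentered methods. arXiv:2011.13512 (2020)
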